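# Recalibrating data-driven functional observers after low-rank changes of a linear network

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional observer learned from data rests on an offline record of the target state, and this record goes out of date when the network changes. Here we determine, to within one, how many new target samples are then needed. The setting is a controllable and observable linear network with $n$ states, $m$ inputs and $p$ outputs, noise-free data, an unmeasured scalar target, and an unknown generic change of rank $k<n$ in the state matrix. For generic networks, no sample is needed when $k\le(m+p)/2$, except that one is needed when $k=m=p$. For larger $k$, every method needs at least $n-m-(p+1-m)^2/4$ samples, even with unlimited input-output data, while $n-m$ samples always suffice. Whenever no sample is needed, linear algebra finds the new observer. The construction splices new input-output data onto old trajectories, and under explicit path conditions it also covers changes of individual edges.

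---

Functional observers estimate selected variables of a system without reconstructing its whole state [1–3]. Zhang et al. [4] showed how to learn them from a historical trajectory of inputs, outputs and target states. The target record is the expensive ingredient, since it requires sensors or computations that are unavailable in routine operation. It cannot be omitted, because input-output data fix the state only up to a change of coordinates. Zhang et al. name this dependence on offline data as a limitation and leave guarantees for evolving networks open. Applied as it stands, their design takes more than $n$ fresh target samples after every change.

A change of rank $k$ acts like $k$ unknown inputs, so unknown-input observers [5] are a natural remedy. Their data-driven designs [6,7], however, use states recorded while the unknown input is acting, which are the very data one wants to avoid collecting. They also require $k\le p$. Data-based transfer stabilization uses state data from both systems [8]. Recent work on joint state and topology estimation starts from a full-state calibration [9]. In the static analogue, recovering a rank-$k$ matrix from fewer than $n$ matrix-vector products on each side requires at least $k$ on each side [10], which suggests that the limit might be $\min(m,p)$.

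In this paper we find the actual limit. We first construct an observer for the changed network that uses no new target data. We then prove a lower bound for all methods, including adaptive ones. For every controllable and observable network, the results decide exactly when a generic change can be absorbed without target data. The proofs draw on three earlier ideas: testing identifiability through infinitesimal similarity transformations [11], pooling several models or records to find their common parity relations [12,13], and the generic maximal rank of Sylvester matrices [14]. To our knowledge, the splicing construction, the sample count and the threshold are new.

## Modeling framework

The *old network* is

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad z(t)=Fx(t), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $z\in\mathbb R^r$. We assume that $m,p,r\ge1$, that $B$ has rank $m<n$, and that $C^+=\begin{bmatrix}C\\F\end{bmatrix}$ has rank $p+r$. The *new network* has the same $B,C,F$ and the state matrix

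$$A'=A+\Delta,\qquad \Delta=EH,\qquad E\in\mathbb R^{n\times k},\quad H\in\mathbb R^{k\times n},$$

where $E$ and $H$ are unknown and have rank $k$, with $1\le k<n$. All data are exact. Experiments on the new network start from unknown states, so no record spans the instant of change.

*Generic* means outside a proper algebraic subset. *Almost every change* refers to Lebesgue measure on $(E,H)$, or equivalently to volume on the manifold $\mathcal M_k$ of rank-$k$ matrices.

To count samples, suppose that (1) is controllable and observable and that $r=1$. Select $n$ independent columns of $[B,AB,\dots]$, and let $R=R(\Delta)$ consist of the same columns of $[B,A'B,\dots]$. For generic $\Delta$, the matrix $R$ is invertible and $(A',C)$ is observable, because both properties hold at $E=0$. Define

$$\Phi(\Delta)=(R^{-1}A'R,\;R^{-1}B,\;CR),\qquad f(\Delta)=FR. \tag{2}$$

Minimal realizations are unique up to similarity, so $\Phi(\Delta)$ is exactly what unlimited input-output experiments reveal. In the coordinates $\hat x=R^{-1}x$, the target is $z=f\hat x$. The state $\hat x$ can be reconstructed and steered anywhere. A *target sample* is therefore a number $f\xi$, for a vector $\xi$ chosen by the experimenter.

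Knowing $f$ is equivalent to having an observer that converges for all inputs and initial states. Indeed, $\Phi$ and $f$ give a Luenberger observer. Conversely, if one observer serves both $f$ and $\tilde f$, then $(f-\tilde f)\hat x(t)\to0$ on every trajectory, and controllability forces $f=\tilde f$.

A *procedure with $N$ samples* receives $(A,B,C,F)$, $k$ and $\Phi(\Delta)$. It requests $N$ target samples, possibly adaptively, and returns a row vector. Its rules may be arbitrary Borel functions. Let $N_k$ be the least $N$ for which some procedure returns $f(\Delta)$ for almost every change. The problem is invariant under similarity, so any realization obtained from the old record can stand in for $(A,B,C,F)$.

## Results

**Learning the new observer by splicing.** The old and new networks are both special cases of

$$x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad y(t)=Cx(t), \tag{3}$$

with $d=0$ and $d=Hx$, respectively. Call $(x_0,\dots,x_{j-1})$ a *silent sequence* of length $j$ if all its terms lie in $\ker C$ and $x_{t+1}-Ax_t\in\operatorname{im}E$ for $t<j-1$. We use two conditions on an integer $j\ge2$:

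- **(i)** $F$ vanishes on every term of every silent sequence of length $j$.
- **(ii)** Along trajectories of (1), the vector $(Hx(0),\dots,Hx(j-1))$ takes every value in $\mathbb R^{jk}$.

Write $v=(u,y)$. Let $V$ and $V'$ be the Hankel matrices with $j+1$ block rows formed from the old and new records of $v$. Let $Z$ contain the old target values at the initial times of the columns of $V$. We assume that the columns of $V$ and $V'$ span all input-output trajectories of length $j+1$ of the respective networks. For a controllable network, an input that is persistently exciting of order $n+j+1$ guarantees this [15].

Let the rows of $P$ span the left null space of $[V\;\;V']$. Given the latest $j$ samples of $v$ from the new network, we look for an old trajectory $Vg=\operatorname{col}(\bar v_0,\dots,\bar v_j)$ that continues them, in the sense that

$$\bar v_0=v(t),\qquad P\operatorname{col}\big(v(t-j+i),\dots,v(t),\bar v_1,\dots,\bar v_i\big)=0,\quad i=1,\dots,j-1. \tag{4}$$

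**Theorem 1.** *Under (i), (ii) and the spanning assumption, equations (4) are solvable along every trajectory of the new network, and every solution satisfies $Zg=z(t)$.*

Since (4) is linear, one pseudoinverse gives a fixed matrix $\Gamma$ with
$$z(t)=\Gamma\operatorname{col}\big(v(t-j+1),\dots,v(t)\big).$$
The design uses neither the model nor the location of the change. It applies to any matrix $F$ and does not require observability. Its estimates are exact, so they can also serve as the target record in the reduced-order design of ref. [4].

**Changes of individual edges.** Suppose that inputs, sensors and targets are dedicated to single nodes, and that $A$ has generic weights on a given directed graph. Let $k$ edges with distinct tails and distinct heads be created, removed or reweighted by arbitrary nonzero amounts.

**Corollary 1.** *Conditions (i) and (ii) hold if the old graph has both of the following properties.*

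1. *Its nodes can be partitioned into directed paths that end at sensors and have at most $j$ nodes. Each head starts one of these paths, and no sensor or target is at a smaller distance from that head than the length of its path.*
2. *There are $k$ vertex-disjoint directed paths ending at the tails, each of which starts at an input node or has $j$ nodes.*

For example, take a complete graph in which heads, tails, input nodes, sensors and targets are all distinct. If $k<p$ and $2k\le m+p$, both properties hold with $j=\max\{2,\lceil(n-2k)/(p-k)\rceil\}$. Each head uses a two-node path. When $k>m$, the second family of paths uses $2m+j(k-m)\le n$ nodes.

**The number of new target samples.** We now return to the counting problem. For integers $j\ge1$, put

$$\begin{aligned}
g_C(j)&=\max\{\,n-\operatorname{rank}\operatorname{col}(C,CA,\dots,CA^{j-1}),\;\;n-k-j(p-k)\,\},\\
g_B(j)&=\max\{\,n-\operatorname{rank}[B,AB,\dots,A^{j-1}B],\;\;n-k-j(m-k)\,\}.
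\end{aligned}$$

Extend both functions linearly between consecutive integers, and define

$$h(C)=\begin{cases}
(k-m)\,g_C\!\left(\dfrac{n-m}{k-m}\right),&k>m,\\[2mm]
(k-p)\,g_B\!\left(\dfrac{n-p}{k-p}\right),&k>p,\\[2mm]
0,&k\le\min(m,p).
\end{cases} \tag{5}$$

The first two expressions agree when both apply. Define $g_{C^+}$ and $h(C^+)$ in the same way, with $C^+$ and $p+1$ in place of $C$ and $p$. Set

$$\delta=h(C)-h(C^+).$$

**Theorem 2.** *Let the old network be controllable and observable, with $r=1$.*

- **(a)** *Every procedure with fewer than $\delta$ samples fails for almost every change of rank $k$.*
- **(b)** $\delta\le N_k\le\min\{\delta+1,\;n-m\}$.
- **(c)** *If $k=m=p$, then $N_k=1$. In every other case with $\delta=0$, we have $N_k=0$, and the observer is found by solving linear systems of size polynomial in $n$.*

Applying the theorem to each row of $F$ decides when a vector target can be recalibrated without samples. Part (a) remains in force if the change is known to be arbitrarily small.

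**An abrupt transition.** Call the network *balanced* if the ranks in $g_C(j)$ and $g_B(j)$ equal $\min(n,jp)$ and $\min(n,jm)$ for all $j$. Generic triples $(A,B,C)$ are balanced. As an alternative hypothesis, let $l_o$ and $l_c$ be the observability and controllability indices, that is, the least $j$ at which the respective ranks reach $n$, and require

$$(k-m)\,l_o\le n-m,\qquad (k-p)\,l_c\le n-p. \tag{6}$$

**Corollary 2.** *In the setting of Theorem 2, let $a=\min(m,p)$ and $b=\max(m,p)$. Then $N_k=0$ if $k\le a$ and $k<b$, and $N_k=n-m$ if $k>b$.*

*Suppose further that the network is balanced or satisfies (6). Then $N_k=0$ if and only if some integer $j\ge1$ satisfies*

$$j(k-a)\le n-a,\qquad j(b-k)\ge n-k. \tag{7}$$

*Moreover,*

$$\begin{aligned}
&N_k=0&&\text{if }2k\le m+p,\text{ unless }k=m=p,\\
&N_k\ge n-m-\tfrac14(p+1-m)^2&&\text{if }2k>m+p.
\end{aligned} \tag{8}$$

With no old record at all, $n$ samples determine $f$. For fixed $m$ and $p$ and growing $n$, one additional unit of rank thus takes the old record from saving all $n$ samples to saving a bounded number.

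As an example, take the dimensions of Fig. 3 in ref. [4], namely $n=500$, $m=80$ and $p=100$. Let the network be controllable and observable with $l_o\le38$. Then $N_k=0$ for all $k\le90$. At $k=91$, the values of $g_C$ at $38$ and $39$ are $67$ and $58$, and those of $g_{C^+}$ are $29$ and $19$. Hence $\delta=9\cdot38+2\cdot39=420$, and

$$N_{90}=0,\qquad N_{91}=420.$$

Criterion (7) is symmetric in inputs and outputs. A balanced network with one sensor and 99 inputs absorbs a generic change of rank 50 without target data. No observer for the unknown-input system (3) can estimate the target in that case (see the remark after Lemma 2).

**Repeated changes.** A balanced network stays balanced after a generic change, since the required maximal ranks are attained at $E=0$. Recalibration returns a complete realization $(\Phi,f)$ of the new network, so it can be iterated. Suppose that the changes have independent factors with densities, that their ranks satisfy (7), and that each is followed by a sufficiently rich input-output record. With probability one, a single target record then serves for the whole infinite sequence, although the accumulated change may have full rank.

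## Discussion

For controllable and observable linear networks under generic low-rank change, these results settle how far the dependence of ref. [4] on offline target data can be reduced. Below the threshold, the target has to be recorded only once. Above it, the lower bound applies to direct designs, identification-based designs and nonlinear estimators alike.

The results concern exact data and exact convergence, and we have not bounded the sensitivity of (4) to noise. The lower bound is for generic changes. Changes confined to $k$ edges form a null set, for which we prove only the sufficient conditions of Corollary 1. When $0<\delta<n-m$, we do not decide between $\delta$ and $\delta+1$, and the procedure with $\delta+1$ samples is not claimed to be efficient.

## Methods

**Closed and dual sequences.** A silent sequence of length $j$ is *closed* if also $x_0\in\operatorname{im}E$ and $Ax_{j-1}\in\operatorname{im}E$. A *dual* sequence is a silent sequence of the transposed system. It consists of row vectors $\eta_t$ with $\eta_tB=0$ and $\eta_{t+1}-\eta_tA\in\operatorname{row}H$. Dual sequences, and closed dual sequences, are the same for $A$ and $A'$.

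Given row vectors $\gamma_0,\dots,\gamma_{j-1}$, put $\eta_0=\gamma_{j-1}H$ and $\eta_{i+1}=\eta_iA+\gamma_{j-2-i}H$. Along (1),

$$\sum_{t=0}^{j-1}\gamma_tHx(t)=\eta_{j-1}x(0)+\sum_{i=0}^{j-2}\eta_iB\,u(j-2-i).$$

Since $H$ has full row rank, the linear relations among $Hx(0),\dots,Hx(j-1)$ correspond bijectively to the closed dual sequences of length $j-1$. Thus (ii) holds exactly when the only such sequence is zero. In particular, (ii) holds for the old network if and only if it holds for the new one.

**Proof of Theorem 1.** Let $\mathcal S$ be the space of input-output trajectories of (3) of length $j+1$, with $d$ free. It contains the old and the new trajectories. Conversely, take a trajectory of (3). By (ii), some new trajectory has $Hx(t)=d(t)$ for $t=0,\dots,j-1$. The difference of the two is an old trajectory. Hence
$$\mathcal S=\operatorname{im}[V\;\;V']=\ker P.$$

To solve (4), run the new network until time $t$ and the old network from the state $x(t)$ onward. The result is a trajectory of (3), and its part from time $t$ to time $t+j$ has the form $Vg$.

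Now let $g$ be any solution. If two trajectories of (3) of length $j$ have the same inputs and outputs, their states differ by a silent sequence. By (i), such an input-output window therefore determines the target at each of its $j$ instants. The spliced sequence

$$v(t-j+1),\dots,v(t),\bar v_1,\dots,\bar v_{j-1}$$

has $j$ windows of length $j$, and all contain the instant $t$. Two consecutive windows are parts of one element of $\mathcal S$, so they assign the same target value to that instant. The first window assigns $z(t)$ and the last assigns $Zg$. ∎

**Proof of Corollary 1.** Conditions (i) and (ii) depend only on $\operatorname{im}E$ and $\operatorname{row}H$. We may therefore let $E$ select the heads and $H$ select the tails.

Let the path from head $i$ have $\ell_i$ edges, and set $u=0$ in (3). The values $d_i(t)$ with $t>j-2-\ell_i$ reach no sensor or target by time $j-1$. Consider the linear map from $x(0)$ and the remaining values $d_i(t)$ to $y(0),\dots,y(j-1)$. It is injective when the path edges have weight one and all other edges have weight zero, because the sensors then read these variables one at a time. It is therefore injective for generic weights. On a silent sequence all these variables vanish, which proves (i).

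For (ii), put weight one on the second family of paths and zero elsewhere. The first $j$ values at each tail can then be set freely through the initial state and the inputs. Surjectivity also persists for generic weights. ∎

**Counting silent sequences.** Let $\mathcal P_t$ denote the real polynomials in $s$ of degree less than $t$. When all the $t_i$ are equal, the next lemma is essentially the generic full rank of trimmed Sylvester matrices proved by Dopico and Van Dooren [14]. We give a direct proof of the form we need.

**Lemma 1.** *Let $t_i$ and $q_l$ be finitely many positive integers with $t_i\le q_l$ for all $i,l$. For generic $M_{li}\in\mathcal P_{q_l-t_i+1}$, the map $M:\bigoplus_i\mathcal P_{t_i}\to\bigoplus_l\mathcal P_{q_l}$ has maximal rank.*

*Proof.* One example suffices. By induction on the number of rows, we construct an example whose first column is constant. The case of no rows is trivial.

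Put $\sigma_i=t_1+\dots+t_{i-1}$. If $\sum_it_i\le q_1$, take $M_{1i}=s^{\sigma_i}$ and let the other rows be zero. This map is injective.

Otherwise, let $e\ge2$ be the first index with $\sigma_e+t_e>q_1$. Take
$$M_{1i}=s^{\sigma_i}\ \ (i<e),\qquad M_{1e}=s^{q_1-t_e},\qquad M_{1i}=0\ \ (i>e).$$
This row is surjective. Its kernel is parametrized by $d_e\in\mathcal P_{\sigma_e+t_e-q_1}$ and arbitrary $d_i\in\mathcal P_{t_i}$ for $i>e$, and these determine $d_1,\dots,d_{e-1}$. Apply the induction hypothesis to these parameters and the remaining rows, with zeros in the first $e-1$ columns. The new entries of column $e$ are constant, so they obey the original degree bounds. The resulting map has maximal rank. ∎

**Lemma 2.** *Let $(A,C)$ be observable, with $C$ of full row rank $p$, and fix $j\ge1$. For generic $E$, the silent sequences of length $j$ form a space of dimension $g_C(j)$. The closed ones form a space of dimension $\max\{0,\,(j+1)(k-p)-(n-p)\}$.*

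*Proof.* The dual Brunovský form [16] gives positive integers $\nu_1,\dots,\nu_p$ and an identification $\mathbb R^n=\bigoplus_i\mathcal P_{\nu_i}$ under which $\ker C=\bigoplus_i\mathcal P_{\nu_i-1}$ and $A$ acts on $\ker C$ as multiplication by $s$. The rank in the definition of $g_C(j)$ is $n_j=\sum_i\min(j,\nu_i)$. The matrix $E$ becomes a $p\times k$ polynomial matrix with generic entries $E_{il}\in\mathcal P_{\nu_i}$.

Consider the polynomial recursion $x_{t+1}=sx_t+Ed_t$ with $d_t\in\mathbb R^k$. If $x_{t+1}\in\bigoplus_i\mathcal P_{\nu_i}$, then $x_t\in\ker C$. Silent sequences thus correspond bijectively to pairs consisting of a polynomial vector $x_0$ and some $d\in\mathcal P_{j-1}^k$ such that

$$s^{j-1}x_0+Ed\in\bigoplus_i\mathcal P_{\nu_i-1}.$$

A row with $\nu_i\ge j$ places no constraint on $d$ and leaves $\nu_i-j$ free parameters in $x_0$. These total $n-n_j$. A row with $\nu_i<j$ determines its component of $x_0$, and requires the coefficients of $(Ed)_i$ in degrees $\nu_i-1,\dots,j-2$ to vanish. This gives $jp-n_j$ constraints on $d$.

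The transpose of the constraint map is
$$\bigoplus_{\nu_i<j}\mathcal P_{j-\nu_i}\to\mathcal P_{j-1}^k,\qquad (w_i)_i\mapsto\Big(\sum_i w_i(s)\,s^{\nu_i-1}E_{il}(1/s)\Big)_l,$$
which has maximal rank by Lemma 1. The dimension is therefore
$$n-n_j+\max\{0,\,(j-1)k-jp+n_j\}=g_C(j).$$

By the same recursion, closed sequences correspond to the kernel of $E:\mathcal P_{j+1}^k\to\bigoplus_i\mathcal P_{\nu_i+j}$. Lemma 1 gives its dimension. ∎

*Remark.* If $k>p$ and $j$ is large, the closed sequences for $C$ form a larger space than those for $C^+$. Some closed sequence then has a nonzero target. Repeating it gives a trajectory of (3) with $u=y=0$ whose target does not tend to zero, so no unknown-input observer for $z$ exists.

**Coordinate changes that the data cannot detect.** The tangent space of $\mathcal M_k$ at $\Delta=EH$ is $\mathcal T=\{EM+M'H\}$, where $M$ and $M'$ are arbitrary. It has codimension $(n-k)^2$. Define

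$$\mathcal K(C)=\{X\in\mathbb R^{n\times n}:\;CX=0,\;\;XB=0,\;\;AX-XA\in\mathcal T\}.$$

**Lemma 3.** *For a controllable and observable network and generic $(E,H)$, we have $\dim\mathcal K(C)=h(C)$.*

*Proof.* Let $\mathcal N$ be the space of row vectors $\eta$ with $\eta B=0$. Suppose first that $k>m$, and put

$$\tau=\frac{n-m}{k-m},\qquad j=\lfloor\tau\rfloor,\qquad \alpha=(k-m)(j+1-\tau)>0,\qquad \beta=(k-m)(\tau-j).$$

Consider the pencil $\eta\mapsto\eta(sI-A)$ from $\mathcal N$ to $\mathbb R^{1\times n}/\operatorname{row}H$. Its polynomial null vectors of degree less than $c$ are the closed dual sequences of length $c$. By Lemma 2, their dimensions for $c=j-1,\ j,\ j+1$ are $0$, $\alpha$ and $2\alpha+\beta$.

In the Kronecker canonical form [17], a singular block from dimension $L$ to dimension $L-1$ contributes $\max\{0,c-L+1\}$ to this dimension, and other blocks contribute nothing. So there are $\alpha$ blocks with $L=j$ and $\beta$ blocks with $L=j+1$. They exhaust the $n-m$ dimensions of the domain and the $n-k$ dimensions of the codomain. Hence there are closed dual sequences $(\eta^i_0,\dots,\eta^i_{L_i-1})$, one for each block, whose terms form a basis of $\mathcal N$. Their terms with positive subscript form a basis of $\mathbb R^{1\times n}/\operatorname{row}H$.

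Every $X$ with $CX=0$ and $XB=0$ has a unique expansion
$$X=\sum_i\sum_{t=0}^{L_i-1}x^i_t\,\eta^i_{L_i-1-t},\qquad x^i_t\in\ker C.$$
In $\mathbb R^{n\times n}/\mathcal T=(\mathbb R^n/\operatorname{im}E)\otimes(\mathbb R^{1\times n}/\operatorname{row}H)$, we obtain

$$AX-XA=\sum_i\sum_{t=0}^{L_i-2}(Ax^i_t-x^i_{t+1})\otimes\eta^i_{L_i-1-t}.$$

This vanishes exactly when each sequence $x^i$ is silent. By Lemma 2,
$$\dim\mathcal K(C)=\alpha\,g_C(j)+\beta\,g_C(j+1)=h(C). \tag{9}$$
The case $k>p$ follows by transposition.

Finally, let $k\le\min(m,p)$. Extend $E$ to $p$ generic columns and $H$ to $m$ generic rows, which can only enlarge $\mathcal K(C)$. Then $\ker C\cong\mathbb R^n/\operatorname{im}E$, so $A$ induces an endomorphism $A_1$ of $\ker C$. Likewise it induces an endomorphism $A_2$ of $\mathcal N$. The defining condition becomes $A_1X=XA_2$.

For each $\lambda\in\mathbb C$, observability makes $A-\lambda I$ injective on the complexified $\ker C$. Its image is complementary to $\operatorname{im}E$ for generic $E$, and then $\lambda$ is not an eigenvalue of $A_1$. Since $A_2$ does not depend on $E$, the two spectra are generically disjoint. The Sylvester equation then forces $X=0$. ∎

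**Proof of Theorem 2(a) and (b).** We first identify the kernels of $d\Phi$ and $d(\Phi,f)$, following the similarity method of ref. [11]. For $\dot\Delta\in\mathcal T$, put $X=\dot RR^{-1}$. Differentiating (2) shows that $d\Phi(\dot\Delta)=0$ exactly when

$$CX=0,\qquad XB=0,\qquad \dot\Delta=XA'-A'X.$$

Since $X\Delta-\Delta X\in\mathcal T$, such an $X$ lies in $\mathcal K(C)$. Conversely, let $X\in\mathcal K(C)$ and $\dot\Delta=XA'-A'X\in\mathcal T$. The derivative of $(A')^iB$ in this direction is $X(A')^iB$, so $\dot R=XR$. Also $\dot f=FXR$. Therefore

$$\ker d\Phi\cong\mathcal K(C),\qquad \ker d(\Phi,f)\cong\mathcal K(C^+).$$

By Lemma 3, there is an open semialgebraic set $\Omega\subset\mathcal M_k$ of full measure on which the new network is observable, $R$ is invertible, and the two differentials have constant ranks differing by $\delta$. By the constant rank theorem, $\Omega$ is covered by countably many analytic coordinate boxes $(\theta_1,\theta_2,\theta_3)$ with $\theta_2\in\mathbb R^\delta$. In each box, $\Phi$ depends only on $\theta_1$, while $f$ depends only on $(\theta_1,\theta_2)$ and is injective in $\theta_2$.

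*Lower bound.* We use the following claim. If $f$ is analytic and injective on an analytic manifold of dimension greater than $N$, then any rule that sees only $N$ adaptive samples of $f$ is correct only on a null set.

For $N=0$, the rule is correct at no more than one point. For $N>0$, let $\xi$ be its first request, and work on a connected component. If $f\xi$ is constant there, the induction hypothesis applies to the remaining $N-1$ requests. Otherwise $f\xi$ has nonzero differential off a null set. There its level sets are analytic manifolds of dimension greater than $N-1$. The induction hypothesis applies on each of them, and Fubini's theorem proves the claim.

Now fix $\theta_1$ and $\theta_3$ in a box. This fixes everything the procedure receives apart from its samples. If $N<\delta$, the claim shows that it fails for almost every $\theta_2$. Fubini's theorem gives (a), and hence $N_k\ge\delta$.

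*Upper bounds.* The procedure knows $f\,(R^{-1}B)=FB$, so $n-m$ samples determine $f$.

For the other bound, fix $\Delta\in\Omega$. The set of candidates
$$S=\{f(\tilde\Delta):\ \tilde\Delta\in\Omega,\ \Phi(\tilde\Delta)=\Phi(\Delta)\}$$
is semialgebraic, and the coordinate boxes show that it has dimension $\delta$. Consider the tuples $(\tilde f,\xi_0,\dots,\xi_\delta)$ with $\tilde f\in S\setminus\{f(\Delta)\}$ and $(\tilde f-f(\Delta))\xi_i=0$ for all $i$. They form a semialgebraic set of dimension at most
$$\delta+(\delta+1)(n-1)<(\delta+1)n.$$
Projection does not increase dimension [18]. So almost every choice of $\xi_0,\dots,\xi_\delta$ singles out $f(\Delta)$ in $S$. By Fubini's theorem, one fixed choice does so for almost every $\Delta$. The decoding rule is semialgebraic and hence Borel. This proves (b). ∎

**Proof of Theorem 2(c) outside the case $k=m=p$.** By Lemma 2, for a generic change, (i) holds exactly when $g_C(j)=g_{C^+}(j)$, and (ii) holds exactly when $j(k-m)\le n-m$. The trajectories required by Theorem 1 can be generated from the old network and from $\Phi(\Delta)$. Assume that $\delta=0$. There are three cases.

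*Case $k>m$.* We have $g_C\ge g_{C^+}$, since these count nested spaces. As $\alpha>0$ in (9), the assumption $\delta=0$ gives (i) at $j=\lfloor\tau\rfloor$. Here $j\ge2$, because $F$ does not vanish on $\ker C$. Condition (ii) also holds, so Theorem 1 applies.

*Case $k\le m$ and $k<p$.* Take $j=n$. Then $g_C(j)=0$ and (ii) holds. Theorem 1 applies, even with the full state as target.

*Case $p\le k\le m$, not all equal.* We show that Theorem 1 applies to the transposed network $(A^\top,C^\top,B^\top)$, with change $\Delta^\top$ and the full state as target. If $k=p$, then $k<m$, and this is the previous case. If $k>p$, put $\tau'=(n-p)/(k-p)$. The function $g_B$ is nonincreasing because $k\le m$. When $k>p+1$, we also have $(n-p-1)/(k-p-1)\ge\tau'$. Thus (5) gives
$$h(C^+)\le(k-p-1)\,g_B(\tau'),\qquad\text{so}\qquad \delta\ge g_B(\tau'). \tag{10}$$
Hence $g_B(\lfloor\tau'\rfloor)=0$, and $\lfloor\tau'\rfloor\ge2$ because $g_B(1)=n-m>0$. The transposed network satisfies (i) and (ii) at $j=\lfloor\tau'\rfloor$.

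Now simulate the transpose of the known realization $\Phi(\Delta)$. It has the same input-output trajectories as the transposed new network. Its state is $R^\top\zeta$, where $\zeta$ is the state of that network. Theorem 1 returns $\zeta$. Steering the simulated state through a basis therefore determines $R$, and with it $f=FR$. ∎

**The case $k=m=p$.** Here $\delta=0$ by (5), so $N_k\le1$. We construct pairs of changes that cannot be told apart without a sample.

Choose $x\in\ker C$ outside both $\ker F$ and $A\ker C$. This is possible because each meets $\ker C$ in a proper subspace, the second by observability. Since $A$ is injective on $\ker C$, there are vectors $e_2,\dots,e_k$ with
$$\mathbb R^n=A\ker C\oplus\operatorname{span}(x,e_2,\dots,e_k).$$
Take $E=[Ax,e_2,\dots,e_k]$. At $\lambda=0$, the square pencil $A-\lambda I:\ker C\to\mathbb R^n/\operatorname{im}E$ has kernel $\operatorname{span}(x)$, and $x$ is not in its range. So $0$ is a simple root of its determinant. For all nearby $E$ there are therefore real $\lambda$ near $0$, $x$ and $\phi$, analytic in $E$, with
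$$(A-\lambda I)x=E\phi,\qquad Cx=0,\qquad Fx\ne0.$$
Apply the transposed argument to $A-I$. On an open set of matrices $H$, it gives real analytic $\mu$ near $1$, $\eta\ne0$ and $\psi$ with
$$\eta(A-\mu I)=\psi H,\qquad \eta B=0.$$
Observability and controllability imply $\phi\ne0$ and $\psi\ne0$.

Put $\rho=(\psi+\eta E)\phi$. Replacing $(E,\phi)$ by $(ED,D^{-1}\phi)$, with $D$ invertible, can give $\psi\phi$ any nonzero value while fixing $\eta E\phi$. So on some nonempty open set of changes, with an analytic choice of factors, we have
$$\rho\ne0,\qquad \rho+(\lambda-\mu)\eta x\ne0,\qquad \Delta\in\Omega,\qquad \det(C\Delta B)\ne0.$$
Let $c=(\lambda-\mu)/\rho$ and $T=I+c\,x\eta$. Then $T$ is invertible, $TB=B$, $CT=C$ and $FT\ne F$. Direct multiplication gives

$$TA'-AT=\begin{bmatrix}E&x\end{bmatrix}\begin{bmatrix}I_k&-c\phi\\ c(\psi+\eta E)&c(\mu-\lambda)\end{bmatrix}\begin{bmatrix}H\\ \eta\end{bmatrix}.$$

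The middle matrix has determinant $c(\mu-\lambda)+c^2\rho=0$. Hence $\Delta^*=TA'T^{-1}-A$ has rank at most $k$. Its rank is exactly $k$, because $C\Delta^*B=C\Delta B$. Since $R(\Delta^*)=TR(\Delta)$, we obtain
$$\Phi(\Delta^*)=\Phi(\Delta),\qquad f(\Delta^*)\ne f(\Delta).$$

The map $\Phi$ is an immersion on $\Omega$, because $h(C)=0$. The first identity then makes $\Delta\mapsto\Delta^*$ a local diffeomorphism of $\mathcal M_k$. A procedure that succeeded almost everywhere without samples would thus succeed at both members of some pair $\Delta,\Delta^*$. It receives the same information at both, a contradiction. ∎

**Proof of Corollary 2.** If $k\le a$, then $\delta=0$ and Theorem 2(c) applies. If $k>b$, the second term in each maximum defining $g_C$ and $g_{C^+}$ is the larger. Then $g_C(j)-g_{C^+}(j)=j$, and $\delta=n-m$.

Now assume that the network is balanced or satisfies (6). We evaluate (5) by its first line when $k>m$, and by its other lines otherwise. At the integers that enter this evaluation,

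$$\begin{aligned}
g_C(j)&=\max\{0,\;n-k-j(p-k)\},\\
g_{C^+}(j)&=\max\{0,\;n-k-j(p+1-k)\},\\
g_B(j)&=\max\{0,\;n-k-j(m-k)\}.
\end{aligned} \tag{11}$$

Under (6), this holds because the relevant ranks equal $n$. For balanced networks, the first and third formulas follow from $(j-1)k\ge0$. The second is needed only when $k>m$, so that $k\ge2$. It is immediate for $j=1$, and for $j\ge2$ it follows from $(j-1)k\ge j$.

If $k>m$, equations (9) and (11) show that $\delta=0$ exactly when $\lfloor\tau\rfloor(p-k)\ge n-k$. If $p<k\le m$, inequality (10) and $\delta\le h(C)$ show that $\delta=0$ exactly when $\lfloor\tau'\rfloor(m-k)\ge n-k$. Together with the case $k\le a$, this proves (7).

Suppose that $2k\le m+p$ and $k>a$. Then $b-k\ge k-a$, and $j=\lfloor(n-a)/(k-a)\rfloor$ exceeds $(n-k)/(k-a)$. So (7) holds, which proves the first line of (8).

Finally, let $2k\ge m+p+1$, and put $J=(n-m)(n-p-1)-(n-k)^2$. Counting unknowns and equations in the definition of $\mathcal K(C)$ gives $h(C)\ge J+n-m$. It remains to prove that
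$$h(C^+)\le J+\tfrac14(p+1-m)^2.$$

For $k>m$, put $e=k-m$ and $e'=p+1-k\le e$. Let $\gamma(s)=n-k-se'$, so that $J=e\gamma(\tau)$. If $e'\le0$, then $h(C^+)=J$. If $e'>0$, we have $n-k=e(\tau-1)\ge e'(\tau-1)$. Hence, for $i=\lfloor\tau\rfloor$ and $i=\lfloor\tau\rfloor+1$,
$$g_{C^+}(i)=\max\{0,\gamma(i)\}\le\gamma(i)+e'(i+1-\tau).$$
The right side is affine in $i$. Interpolating at $\tau$ gives
$$h(C^+)\le J+ee'\le J+\tfrac14(e+e')^2=J+\tfrac14(p+1-m)^2.$$

For $k\le m$, put $e=k-p-1$ and $e'=m-k$, so that $e\ge e'\ge0$. If $e>0$, the same argument applies to $g_B$ at the point $(n-p-1)/e$. If $e=0$, then $k=m=p+1$ and $h(C^+)=J=0$. ∎

## References

1. Darouach, M. Existence and design of functional observers for linear systems. *IEEE Trans. Autom. Control* **45**, 940–943 (2000).
2. Fernando, T. L., Trinh, H. M. & Jennings, L. Functional observability and the design of minimum order linear functional observers. *IEEE Trans. Autom. Control* **55**, 1268–1273 (2010).
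3. Montanari, A. N., Duan, C., Aguirre, L. A. & Motter, A. E. Functional observability and target state estimation in large-scale networks. *Proc. Natl Acad. Sci. USA* **119**, e2113750119 (2022).
4. Zhang, Y. *et al.* Data-driven functional state estimation of complex networks. arXiv:2512.06614 (2025).
5. Hautus, M. L. J. Strong detectability and observers. *Linear Algebra Appl.* **50**, 353–368 (1983).
6. Turan, M. S. & Ferrari-Trecate, G. Data-driven unknown-input observers and state estimation. *IEEE Control Syst. Lett.* **6**, 1424–1429 (2021).
7. Disarò, G. & Valcher, M. E. On the equivalence of model-based and data-driven approaches to the design of unknown-input observers. arXiv:2311.00673 (2023).
8. Li, L., De Persis, C., Tesi, P. & Monshizadeh, N. Data-based transfer stabilization in linear systems. arXiv:2211.05536 (2022).
9. Peng, C., Zhu, Q., Shen, X. & Zhu, Y. Online joint state and topology estimation for nonlinear networks with closed-loop error guarantees. arXiv:2606.17797 (2026).
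10. Halikias, D. & Townsend, A. Structured matrix recovery from matrix-vector products. arXiv:2212.09841 (2022).
11. Glover, K. & Willems, J. C. Parametrizations of linear dynamical systems: canonical forms and identifiability. *IEEE Trans. Autom. Control* **19**, 640–646 (1974).
12. Lou, X.-C., Willsky, A. S. & Verghese, G. C. Optimally robust redundancy relations for failure detection in uncertain systems. *Automatica* **22**, 333–344 (1986).
13. Fazzi, A. & Markovsky, I. Addition and intersection of linear time-invariant behaviors. *IFAC J. Syst. Control* (2023).
14. Dopico, F. M. & Van Dooren, P. Robustness and perturbations of minimal bases II: the case with given row degrees. arXiv:1712.03816 (2017).
15. Willems, J. C., Rapisarda, P., Markovsky, I. & De Moor, B. L. M. A note on persistency of excitation. *Syst. Control Lett.* **54**, 325–329 (2005).
16. Brunovský, P. A classification of linear controllable systems. *Kybernetika* **6**, 173–188 (1970).
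17. Gantmacher, F. R. *The Theory of Matrices*, Vol. 2, Ch. XII (Chelsea, 1959).
18. Bochnak, J., Coste, M. & Roy, M.-F. *Real Algebraic Geometry*, Sec. 2.8 (Springer, 1998).
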